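# MODEL SELECTION AMONG LARGE COLLECTIONS FOR REGRESSION ON A FIXED DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalized least-squares estimators in fixed design regression when the errors have only $p>2$ moments. In this setting the oracle inequality of Baraud (2000), which bounds the $q$-th moment of the loss, allows polynomially many models of each dimension $D$. We show that the same estimator tolerates $\exp(cD^{q/(p-1)}\ln D)$ of them, provided that an index computed from the leverages is bounded. This growth rate is optimal, and the condition on the index is necessary for variable selection in an orthonormal basis. For arbitrary collections we give a penalty which suits every design, and we prove that its order is minimax optimal. In particular, complete variable selection is possible in any basis as soon as $p>2$. The proofs rest on a deviation inequality for unbounded empirical processes.

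*Mathematics Subject Classification.* Primary 62G08; Secondary 62C20, 60E15.
*Key words and phrases.* Model selection, Mallows' $C_p$, Variable selection, Heavy tails, Leverage, Minimax risk, Empirical processes.

## 1. Introduction

Let $\varphi_1,\dots,\varphi_n$ be a basis of $\mathbb R^n$ and write $\|t\|_n^2=n^{-1}\sum_i t_i^2$. Suppose that we observe $Y=s+\varepsilon$, where $s$ is unknown and the $\varepsilon_i$ are i.i.d. and centered, with known variance $\sigma^2$. A subset $m$ of $\{1,\dots,n\}$ defines a model $S_m$ of dimension $D_m$, spanned by the $\varphi_j$ with $j\in m$. The least-squares estimator $\hat s_m$ in this model has risk

$$\mathbb E\big[\|s-\hat s_m\|_n^2\big]=\mathrm d_n^2(s,S_m)+\sigma^2D_m/n,\tag{1}$$

where $\mathrm d_n(s,S_m)=\inf_{t\in S_m}\|s-t\|_n$. Given a family $\mathcal M_n$, one wants to choose $\hat m$ from the data so that the loss of $\tilde s=\hat s_{\hat m}$ is comparable with the smallest of the risks (1), which we call $M_n^*$. The classical method, due to Mallows (1973) for $\theta=1$, adds the penalty $(1+\theta)\sigma^2D_m/n$ to the least-squares criterion.

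Let $\tau_p=\mathbb E[|\varepsilon_1|^p]/\sigma^p$. For this estimator, any finite collection of linear spaces and $p>2(1+q)$, Theorem 3.1 of Baraud (2000) gives

$$\mathbb E\Big[\big(\|s-\tilde s\|_n^2-\kappa M_n^*\big)_+^q\Big]\le C\tau_p\Big(1+\sum_{m:\,D_m\ge1}D_m^{1+q-p/2}\Big)\frac{\sigma^{2q}}{n^q},\tag{2}$$

with $\kappa=2(1+4/\theta)(1+\theta)$. The series stays bounded only if the number of models of dimension $D$ grows at most polynomially, with a degree limited by $p$. This excludes complete variable selection, in which $m$ ranges over all subsets. Baraud expected that problem to require much stronger integrability.

Our purpose is to find how many models $p$ moments can bear, and what must be paid for more. We obtain the following answers.

- For the same estimator, the series in (2) can be replaced by a leverage index in which the models enter through a maximum. There may then be $\exp(cD^{q/(p-1)}\ln D)$ models of dimension $D$, and this fails for large $c$. We only need $p>2$ and $p\ge2q$, and any $\kappa>\theta\vee\theta^{-1}$ is allowed. Inequality (2) is a consequence.
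- For variable selection in an orthonormal basis, below this growth rate, the oracle inequality holds with a bounded remainder if and only if the index is bounded.
- An arbitrary collection can be handled with a larger penalty, whose order no estimator can improve in general. For complete variable selection it is proportional to $\sigma^2(|m|/n)^{1-2/p}$, whatever the basis.

Let us compare these results with earlier ones. The asymptotic optimality of Mallows' $C_p$ under moment conditions goes back to Li (1987) and to Polyak and Tsybakov (1990). Gendre (2014) carried Baraud's method over to correlated errors. Peng (2025) bounds the risk of Mallows averaging under four moments, with remainders that are polynomial in the number of models. Mitchell and van de Geer (2009) show that empirical risk minimization can incur a polynomial cost under power tails.

Large collections were treated by Birgé and Massart (2001, 2007) for Gaussian errors and by Baraud, Comte and Viennet (2001) for sub-Gaussian errors. Sauvé (2009) and Baraud (2010) assume exponential moments, and leverages already appear in the latter paper. The robust tests of Baraud (2011) also apply to large collections, but they lead to other estimators and to Hellinger-type risks.

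Under polynomial tails, Belloni, Chernozhukov and Wang (2014) obtain Gaussian-type rates in sparse regression when the regressors are well spread. For the canonical basis, Comminges, Collier, Ndaoud and Tsybakov (2021) prove that the minimax rate is $(|m|/n)^{1-2/p}$, and they ask about other designs. Corollary 3.1 below shows that no family of $n$ regressors is harder than the canonical basis, even by a logarithmic factor.

Our main tool reduces the control of a projection of $\varepsilon$ to that of the projections of its sparse subvectors. The number of coordinates to be retained is the weight of the model divided by a logarithm. This logarithmic gain is what makes our bounds sharp.

Section 2 fixes the framework and Section 3 contains the risk bounds. Their optimality is discussed in Section 4. The deviation inequality is stated in Section 5. Section 6 gathers the remaining proofs, and the Appendix recalls the classical inequalities that we use. The letters $c$ and $C$ stand for positive constants whose values may change between occurrences. They never depend on $n$, on $s$ or on the collection.

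## 2. The statistical framework

The observations are

$$Y_i=s(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $x_i$ are deterministic and the $\varepsilon_i$ are i.i.d. and centered, with known variance $\sigma^2>0$. We identify a function with the vector of its values at the design points. The models $(S_m)_{m\in\mathcal M_n}$ are then a finite family of linear subspaces of $\mathbb R^n$, with dimensions $D_m$ and orthogonal projectors $\Pi_m$. We set $\hat s_m=\Pi_mY$. The Penalized Least-Squares Estimator (PLSE) is

$$\tilde s=\hat s_{\hat m},\qquad \hat m\in\operatorname*{argmin}_{m\in\mathcal M_n}\big\{\|Y-\hat s_m\|_n^2+\mathrm{pen}(m)\big\}.\tag{3}$$

**Notations:** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the usual Euclidean norm and inner product, and $(e_i)$ is the canonical basis. For $I\subset\{1,\dots,n\}$ we set $\varepsilon_I=\sum_{i\in I}\varepsilon_ie_i$. The leverages of a linear space $S$ are the numbers $h_i(S)=\|\Pi_Se_i\|^2$. They lie in $[0,1]$, increase with $S$ and add up to $\dim S$. We often use the inequality

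$$(z-t)_+^q\le z^{p/2}t^{q-p/2}\qquad(z\ge0,\ t>0,\ 0<q\le p/2).\tag{4}$$

## 3. Main results

### 3.1. Risk bounds for penalties proportional to the dimension

For $p>2$, $0<q\le p/2$ and $u\ge1$, define the leverage index

$$\Lambda(u)=\max_{m\in\mathcal M_n}\ \sup_{a>0}\ a^{-p}\sum_{i=1}^n\max_{m'\in\mathcal M_n}\big(a^2h_i(S_m+S_{m'})-D_m-D_{m'}-u\big)_+^q.\tag{5}$$

It is finite by (4), and nonincreasing in $u$. Its $i$-th term measures the damage done by a single error of size $a\sigma$ at $x_i$. The factor $a^{-p}$ bounds the probability of such an error, up to $\tau_p$.

**Theorem 3.1.** *Let $p>2$, $0<q\le p/2$ and $\gamma=q/(p-1)$, and assume that $\tau_p<\infty$. For $\theta>0$ take*

$$\mathrm{pen}(m)=(1+\theta)\frac{D_m}{n}\sigma^2.\tag{6}$$

*Fix $\kappa>\theta\vee\theta^{-1}$, $A>0$ and $r>2/(p-2)$. There are constants $c$ and $C$, depending only on $(p,q,\theta,\kappa,A,r)$, with the following property. For every $s$, and every $u\ge\tau_p^r$ such that $\tau_p\Lambda(u)\le u^q$,*

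$$\mathbb E\Big[\big(\|s-\tilde s\|_n^2-\kappa M_n^*\big)_+^q\Big]\le C\Big[u^q+\sum_{m\in\mathcal M_n}(D_m+u)^{-A-c(D_m/u)^\gamma}\Big]\frac{\sigma^{2q}}{n^q}.\tag{7}$$

**Comments:**

- One may always take $u^q=\tau_p^{rq}\vee\tau_p\Lambda(1)$. If $\Lambda(1)$ is bounded, so is the bracket in (7), as long as there are at most $C\exp(c'D^\gamma\ln(D+1))$ models of dimension $D$, with $c'$ small enough.
- Inequality (7) contains (2). Let $p>2(1+q)$ and $S=\sum_m(D_m+1)^{1+q-p/2}$. Bounding the inner maximum in (5) by a sum and using (4) gives $\Lambda(1)\le S$. Now take $r=1/q$, $A=p/2-1-q$ and $u^q=\tau_p(1+S)$.
- Let $q=1$, and suppose that for all $D\ge1$ the models of dimension at most $D$ span a space of dimension at most $\Phi D^\beta$. Only $a>1$ and dimensions below $a^2$ contribute to (5). Hence $\Lambda(1)\le\Phi$ for $p\ge2(1+\beta)$, however many models there are.
- Suppose that the models are spanned by subsets of an orthonormal basis whose entries are bounded by $\sqrt{\Phi/n}$, such as the trigonometric basis. If their dimensions are at most $D$, then $\Lambda(1)\le\Phi^{p/2}(2D)^qn^{1-p/2}$. For $q=1$ this covers every $p>2$ when $D\le n^{p/2-1}$, whereas (2) requires $p>4$.
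- For Mallows' $C_p$ any $\kappa>1$ is allowed, against $\kappa=20$ in (2). No constant below $\theta\vee\theta^{-1}$ is possible. Indeed, take Gaussian errors, the models $\{0\}$ and $\mathbb R^n$, and $\|s\|_n^2=\rho\sigma^2$, so that $M_n^*=(\rho\wedge1)\sigma^2$. The loss tends to $\rho\sigma^2$ if $\rho<\theta$ and to $\sigma^2$ if $\rho>\theta$. It remains to let $\rho$ approach $\theta$.

### 3.2. Risk bounds for arbitrary collections

Following Birgé and Massart (2001), we attach a weight $w_m\ge1$ to each model and set $\Sigma=\sum_me^{-w_m}$. We write $\mathrm{pen}(m)=P_m\sigma^2/n$. For $w\ge1$ and $P\ge2w$ let

$$y=w+\ln P,\qquad L=1+\ln_+\big(\tau_p^{-1}(P/y)^{p/2-1}\big),\qquad k(w,P)=\lceil y/L\rceil.\tag{8}$$

Note that $y\le P$ and $k(w,P)\le2P$.

Let $Q_{m,m}=\Pi_m$. For $m'\ne m$, let $Q_{m,m'}$ be the projector onto the orthogonal complement of $S_m$ in $S_m+S_{m'}$. In both cases the rank of $Q_{m,m'}$ is at most $D_{m'}$. Set

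$$J_{m,m'}=\sigma^{-1}\max\big\{\|Q_{m,m'}\varepsilon_I\|:\ |I|\le k(w_{m'},P_{m'})\big\}.$$

**Theorem 3.2.** *Let $p\ge2$, $q>0$ and $K>1$. Assume that $\tau_p<\infty$ and that*

$$P_m\ge K\big(\sqrt{D_m}+\sqrt{2w_m}\big)^2\quad\text{for all }m\in\mathcal M_n.\tag{9}$$

*There are constants $\kappa=\kappa(K)$, $C=C(p,q,K)$ and $C_*=C_*(p,q,K)$ such that, for all $s$ and $m$,*

$$\mathbb E\Big[\big(\|s-\tilde s\|_n^2-\kappa\{\mathrm d_n^2(s,S_m)+\mathrm{pen}(m)\}\big)_+^q\Big]\le C\Big[1+\Sigma+\mathbb E\max_{m'}\big(C_*J_{m,m'}^2-P_{m'}\big)_+^q\Big]\frac{\sigma^{2q}}{n^q}.\tag{10}$$

**Comment:** Condition (9) is the one that Birgé and Massart impose for Gaussian errors, with the same constants. Let $q=1$, and suppose that $h_i(S_m+S_{m'})\le h$ and $P_m\le P$ for all $i,m,m'$. By Hölder's inequality and (4), the last expectation in (10) is at most $C\tau_pn(hP)^{p/2}$. For instance, the Gaussian penalty remains valid for all the subsets of the trigonometric basis of size at most $n^{1/2-1/p}/\sqrt{\ln n}$.

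We now drop every assumption on the design. For $D\ge0$ and $w\ge1$ let

$$N=n\wedge\big((D\vee1)e^w\big),\qquad \ell=\min\big\{j\in\{1,\dots,n\}:\ j\ln(en/j)\ge w\wedge n\big\}.$$

For $u\ge1$ and $q<p/2$ set

$$\Psi_u(D,w)=w+N^{2/p}\ell^{1-2/p}+(N/u^q)^{2/(p-2q)}.\tag{11}$$

**Theorem 3.3.** *Let $p>2$, $0<q<p/2$ and $\theta>0$, and assume that $\tau_p\le\tau$. There are constants $A$ and $C$ depending only on $(p,q,\theta,\tau)$, and $\kappa=\kappa(\theta)$, with the following property. For any collection, any weights and any $u\ge1$, if*

$$P_m\ge(1+\theta)D_m+A\Psi_u(D_m,w_m)\quad\text{for all }m\in\mathcal M_n,$$

*then, for every $s$,*

$$\mathbb E\Big[\Big(\|s-\tilde s\|_n^2-\kappa\min_m\{\mathrm d_n^2(s,S_m)+\mathrm{pen}(m)\}\Big)_+^q\Big]\le C(1+\Sigma)u^q\frac{\sigma^{2q}}{n^q}.\tag{12}$$

**Comment:** The parameter $u$ trades the penalty against the remainder. Unlike (6), this penalty requires that $p$ and $\tau$ be known. We have not tried to obtain a numerically useful value of $A$.

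**Corollary 3.1.** *Let $p>2$ and $\tau_p\le\tau$. Let $\varphi_1,\dots,\varphi_n$ be arbitrary vectors of $\mathbb R^n$, and for each $m\subset\{1,\dots,n\}$ let $S_m$ be the span of $\{\varphi_j,\ j\in m\}$. For a suitable $A'=A'(p,\tau)$, the penalty $A'\sigma^2((|m|\vee1)/n)^{1-2/p}$ gives*

$$\mathbb E\big[\|s-\tilde s\|_n^2\big]\le C(p,\tau)\min_m\Big\{\mathrm d_n^2(s,S_m)+\sigma^2\Big(\frac{|m|\vee1}{n}\Big)^{1-2/p}\Big\}.$$

*Proof.* Take $w_m=1+2|m|\ln(en/|m|)$ and $w_\emptyset=1$, so that $\Sigma\le1$. With $d=|m|\vee1$ we have $w_m\le3d\ln(en/d)$, which implies $\ell\le16d$. For $q=1$ and $u=n^{2/p}$, both $D_m$ and $\Psi_u(D_m,w_m)$ are at most $C(p)n^{2/p}d^{1-2/p}$. Apply Theorem 3.3 with $\theta=1$. □

## 4. Optimality properties of the PLSE in the minimax sense

In this section $p>2$, $0<q\le p/2$ and $\gamma=q/(p-1)$. We fix $\tau\ge(1+(\mathbb E|g|^p)^{1/p})^p$, where $g$ is standard Gaussian. We denote by $\mathcal P$ the set of centered distributions with variance $\sigma^2$ and $\tau_p\le\tau$.

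The first result shows that the index (5) is the right one. For the penalty (6) and a fixed $\kappa>\theta\vee\theta^{-1}$, set

$$\Delta_n=\frac{n^q}{\sigma^{2q}}\sup_{s,\ \mathcal P}\mathbb E\Big[\big(\|s-\tilde s\|_n^2-\kappa M_n^*\big)_+^q\Big],\qquad u_n=\inf\{u\ge1:\ \Lambda(u)\le u^q\}.$$

**Theorem 4.1.** *For each $n$, consider a collection which contains $\{0\}$, and which either has commuting projectors or is stable under sums. Assume that it has at most $e^{f(D)}$ models of dimension $D$, where $f$ does not depend on $n$.*

*(i) If $f(D)=o(D^\gamma\ln D)$, then $\Delta_n$ is bounded in $n$ if and only if $\Lambda(1)$ is.*

*(ii) If $f(D)=O(\ln D)$, then $cu_n^q\le1+\Delta_n\le Cu_n^q$, where $c$ and $C$ depend only on $(p,q,\theta,\kappa,\tau,f)$.*

The projectors commute, for example, when the models are spanned by subsets of one orthonormal basis. The next result shows that the growth rate allowed by Theorem 3.1 is exact, including its logarithm.

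**Proposition 4.1.** *There is a constant $C=C(p,q,\theta)$ with the following property. For every large $D$, one can find $n$, a distribution in $\mathcal P$ and a collection consisting of $\{0\}$ and at most $\exp(CD^\gamma\ln D)$ models of dimension $D$, such that $\Lambda(1)\le C$ and such that the PLSE with penalty (6) satisfies, for $s=0$,*

$$M_n^*=0\qquad\text{and}\qquad\mathbb P\big[\|s-\tilde s\|_n^2\ge D\sigma^2/n\big]\ge1/2.$$

Our last result concerns all estimators. Let

$$\mathcal R(s,\hat s)=n\sigma^{-2}\sup_{\mathcal P}\big(\mathbb E\big[\|s-\hat s\|_n^{2q}\big]\big)^{1/q}.$$

**Theorem 4.2.** *Let $q<p/2$, $D\in\{1,\dots,n\}$ and $1\le w\le n$. There is a collection of at most $2e^w$ linear spaces of dimension at most $D$, with union $\mathbb S$, such that every estimator $\hat s$ satisfies*

$$\sup_{s\in\mathbb S}\mathcal R(s,\hat s)\ge c(p,q)\big(D+w+N^{2/p}\ell^{1-2/p}\big).\tag{13}$$

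*If moreover $\mathcal R(0,\hat s)\le u$ for some $u\ge1$, then*

$$\sup_{s\in\mathbb S}\mathcal R(s,\hat s)\ge c(p,q)\big(D+\Psi_u(D,w)\big).\tag{14}$$

**Comment:** Both bounds are attained. Take any collection of at most $2e^w$ spaces of dimension at most $D$, give them the weight $w$, and add $\{0\}$ with weight $1$. For $1\le u\le N^{2/p}$, Theorem 3.3 provides a PLSE with $\mathcal R(0,\tilde s)\le Cu$ and with $\mathcal R(s,\tilde s)\le C(D+\Psi_u(D,w))$ on the union of the models. The choice $u=N^{2/p}$ matches (13). This optimality is over the worst collection with given $(n,D,w)$. Particular collections may be easier, as Theorem 3.2 shows.

## 5. Deviation inequalities for empirical processes

Let $U_1,\dots,U_n$ be independent random variables with values in a Polish space. Let $\mathcal G$ be a countable class of measurable functions with $\mathbb E[g(U_i)]=0$ for all $g$ and $i$. For an integer $k\ge1$ set

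$$Z=\sup_{g\in\mathcal G}\Big|\sum_{i=1}^ng(U_i)\Big|,\qquad Z_k=\sup_{g\in\mathcal G}\max_{|I|\le k}\Big|\sum_{i\in I}g(U_i)\Big|.$$

We assume that $\mathbb E[Z]<\infty$ and that $\sum_i\mathbb E[g^2(U_i)]\le v$ for all $g\in\mathcal G$.

**Theorem 5.1.** *Let $t>0$.*

*(i) Let $0<\eta\le1$. If $t^2\ge v$ and $\mathbb P[Z_k>t]\le\eta/8$, then for $0<x\le k$,*

$$\mathbb P\big[Z>(1+\eta)\mathbb E[Z]+\sqrt{2vx}+C(\eta)t,\ Z_k\le t\big]\le e^{-x}.$$

*(ii) If $\lambda=(kv+(\mathbb E[Z])^2)/t^2\le1$, then, for a universal constant $\bar C$,*

$$\mathbb P\big[Z>\bar Ct,\ Z_k\le t\big]\le\bar C\lambda^k.$$

The proof is given in Section 6.4.

**Comment:** The inequalities of Baraud (2000), Adamczak (2008) and Einmahl and Li (2008) involve the envelope of $\mathcal G$. Setting aside the $k$ largest summands is an idea of Talagrand; see Ledoux and Talagrand (1991, Section 6.3), where these summands are also measured by the envelope. In $Z_k$ one function $g$ must serve for all $k$ summands. For a projector this gives an $\ell^2$ norm of the large errors instead of an $\ell^1$ norm. The clipping used in the proof follows Mendelson (2008) and Lugosi and Mendelson (2021).

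**Corollary 5.1.** *Let $\sigma=1$, $p\ge2$, $\tau_p<\infty$, $q>0$ and $K>1$. Consider finitely many orthogonal projectors $Q_j$, weights $w_j\ge1$ and levels $P_j\ge K(\sqrt{\operatorname{rank}Q_j}+\sqrt{2w_j})^2$. Let $J_j=\max\{\|Q_j\varepsilon_I\|:|I|\le k(w_j,P_j)\}$. Then*

$$\mathbb E\max_j\big(\sqrt K\|Q_j\varepsilon\|^2-P_j\big)_+^q\le C\Big[1+\sum_je^{-w_j}+\mathbb E\max_j\big(C_*J_j^2-P_j\big)_+^q\Big],$$

*where $C$ and $C_*$ depend only on $(p,q,K)$.*

*Proof.* Define $\eta$ by $3\eta=K^{-1/4}-K^{-1/2}$ and let $\bar q=\lceil q+1\rceil$. We first consider one projector and omit the index $j$. Let $D$ be its rank, and let $y,L,k$ be given by (8). We claim that, for suitable constants $C_*$ and $T_0\ge1$,

$$\mathbb P\big[\|Q\varepsilon\|>K^{-1/4}\sqrt T,\ C_*J^2\le T\big]\le Ce^{-w}T^{-q-1}\tag{15}$$

whenever $T\ge P\vee T_0$ and $\mathbb P[C_*J^2>T]\le\eta/8$.

Set $x=w+(q+1)\ln T$ and $\beta=e^{-L}P/T$. We have $\sqrt D+\sqrt{2w}\le K^{-1/2}\sqrt T$. Also, $\|Q\varepsilon_I\|\le lJ$ whenever $|I|\le lk$ with $l$ an integer. Theorem 5.1 applies to $\|Q\varepsilon\|$, with $U_i=\varepsilon_ie_i$ and with the linear forms given by a countable dense subset of the unit ball of the range of $Q$. We distinguish two cases according to a constant $\beta_0$, which is chosen in the first one.

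*Case 1: $\beta\le\beta_0$.* Let $B=\eta\sqrt{T/x}/12$ and define

$$\mu=\mathbb E[\varepsilon_1\mathbf 1_{|\varepsilon_1|>B}],\qquad v=\mathbb E[\varepsilon_1^2\mathbf 1_{|\varepsilon_1|>B}],\qquad\varepsilon_i''=\varepsilon_i\mathbf 1_{|\varepsilon_i|>B}-\mu,\qquad\varepsilon'=\varepsilon-\varepsilon''.$$

The $\varepsilon'_i$ are centered, have variance at most $1$ and lie in an interval of length $2B$. By (24) in the Appendix, $\|Q\varepsilon'\|\le\sqrt D+\eta\sqrt T$ outside an event of probability at most $4e^{-x}$.

Since $T\mapsto T/(w+\ln T)$ is increasing, $T/x\ge P/((q+1)y)$. Hence $v\le1\wedge\tau_pB^{2-p}\le Ce^{-L}$. We apply Theorem 5.1(ii) to $\|Q\varepsilon''\|$ with $k'=2\bar qk$ and $t=\eta\sqrt T/\bar C$. As $k'+D\le(4\bar q+1)P$,

$$\lambda\le(k'+D)v/t^2\le C_1\beta$$

for some $C_1\ge1$. Take $\beta_0=(4C_1)^{-2}$, so that $\lambda\le\sqrt\beta/4\le1/4$.

Now $k'\mu^2\le k'v\le t^2/4$, and therefore $\|Q\varepsilon_I''\|\le2\bar qJ+t/2$ for $|I|\le k'$. If $C_*\ge(4\bar q\bar C/\eta)^2$, this is at most $t$ on the event $\{C_*J^2\le T\}$. Using $kL\ge y$, we get

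$$\mathbb P\big[\|Q\varepsilon''\|>\eta\sqrt T,\ C_*J^2\le T\big]\le\bar C\beta^{\bar qk}\le\bar C(e^{-y}P/T)^{\bar q}\le\bar Ce^{-w}T^{-q-1}.$$

Since $\sqrt D+2\eta\sqrt T\le K^{-1/4}\sqrt T$, inequality (15) follows.

*Case 2: $\beta>\beta_0$.* With $l=\lceil(q+1)\ln(1/\beta_0)\rceil$ we have

$$x\le(q+1)\big(y+\ln(T/P)\big)\le(q+1)k\ln(1/\beta)\le lk.$$

We apply Theorem 5.1(i) to $\|Q\varepsilon\|$ with $lk$ in place of $k$, with $v=1$ and with $t=\eta\sqrt T/C(\eta)$. If $C_*\ge(lC(\eta)/\eta)^2$, then $C_*J^2\le T$ implies $Z_{lk}\le t$. Choose $T_0$ so that $t\ge1$ and $\sqrt{2(q+1)\ln T}\le\eta\sqrt T$ for all $T\ge T_0$. On $\{C_*J^2\le T\}$, outside an event of probability at most $e^{-x}$,

$$\|Q\varepsilon\|\le(1+\eta)\sqrt D+\sqrt{2w}+2\eta\sqrt T\le K^{-1/4}\sqrt T.$$

This proves (15).

Finally, let $W=\max_j(C_*J_j^2-P_j)_+$. We may assume that $\mathbb E[W^q]<\infty$. For $z\ge z_0=T_0\vee(8\mathbb E[W^q]/\eta)^{1/q}$, Markov's inequality allows us to use (15) with $T=P_j+z$ for every $j$. Thus

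$$\mathbb P\Big[\max_j\big(\sqrt K\|Q_j\varepsilon\|^2-P_j\big)>z\Big]\le\mathbb P[W>z]+Cz^{-q-1}\sum_je^{-w_j}.$$

Integrate against $qz^{q-1}dz$, bounding the probability by $1$ for $z<z_0$. □

## 6. Proofs

By homogeneity we take $\sigma=1$. We write $d_j=\|s-\Pi_js\|$ and $\chi_j=\|\Pi_j\varepsilon\|^2$. The following lemma will be used twice.

**Lemma 6.1.** *Let $p>2$, and let $X_1,\dots,X_n$ be independent and nonnegative with $\sum_i\mathbb P[X_i>z]\le z^{-p}$ for all $z>0$. Denote by $X_{(1)}\ge X_{(2)}\ge\cdots$ their ordered values. Let $\zeta\ge1$. With probability at least $1-1/\zeta$, for all $k\le n$, $\nu\in\{1,2\}$ and $i_0\in\{1,3\}$,*

$$\sum_{i_0\le i\le k}X_{(i)}^\nu\le C(p)\big(k^{1-\nu/p}+\zeta^{\nu/(pi_0)}\big).$$

*Proof.* We have $\mathbb P[X_{(i)}>z]\le z^{-pi}/i!\le(e/(iz^p))^i$. Hence $X_{(i)}^p\le e^2\zeta^{1/i}/i$ for all $i$, outside an event of probability at most $\sum_{i\ge1}e^{-i}/\zeta$. The indices $i\ge\ln\zeta$ contribute at most $Ck^{1-\nu/p}$ to the sum. The others contribute at most $C(\zeta^{\nu/(pi_0)}+\zeta^{\nu/(p(i_0+1))}\ln\zeta)\le C\zeta^{\nu/(pi_0)}$. □

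### 6.1. Proof of Theorem 3.1

Let $m$ minimize $\rho_j=d_j^2+D_j$, so that $\rho_m=nM_n^*$. Choose $\delta>0$ such that $3\delta<1\wedge\theta$ and

$$(1+\delta)\frac{(1\vee\theta)+3\delta}{(1\wedge\theta)-3\delta}+\delta\le\kappa.\tag{16}$$

For $j\in\mathcal M_n$ set $t_j=D_m+D_j+u$ and $h_{i,j}=h_i(S_m+S_j)$. Let $W_j$ be the projector onto the span of $\Pi_js-\Pi_ms$.

**Step 1: reduction to sparse subvectors.** Take

$$w_j=1+\big(A+c(t_j/u)^\gamma\big)\ln t_j,$$

where $c\in(0,1]$ will be chosen in Step 2. No constant in the present step depends on $c$. The sum $\sum_je^{-w_j}$ is at most the series in (7).

Let $K^2=1+\delta^2/2$. For every $D\ge0$,

$$K(\sqrt D+\sqrt{2w})^2\le K^2D+2K^2w/(K-1).\tag{17}$$

Since $\gamma<1$, there is a constant $C_1$ such that $K^2+2K^2w_j/(K-1)\le\delta^2t_j/2+C_1$. We can therefore apply Corollary 5.1, with weights $w_j$, to the family made of the $\Pi_j$ at levels $D_j+\delta^2t_j+C_1$ and the $W_j$ at levels $\delta^2t_j+C_1$.

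Each of these levels $P$ lies between $\delta^2t_j$ and $Ct_j$. In (8) we thus have

$$y\le C\big(1+c(t_j/u)^\gamma\big)\ln(et_j),\qquad \frac Py\ge\frac{V}{C\ln(et_j)},\quad\text{where }V=t_j^{1-\gamma}u^\gamma.$$

Moreover $\tau_p\le u^{1/r}\le V^{1/r}$, $1/r<p/2-1$ and $V\ge t_j^{1-\gamma}$. Hence $\tau_p^{-1}(P/y)^{p/2-1}$ is at least a constant times a positive power of $t_j$, and $L\ge\ln(et_j)/C$. It follows that

$$k(w_j,P)\le k_j:=C_2\big(1+c(t_j/u)^\gamma\big).$$

The ranges of $\Pi_j$ and $W_j$ lie in $S_m+S_j$. For both projectors, the variable $J$ of Corollary 5.1 is therefore at most

$$\bar J_j=\max_{|I|\le k_j}\sum_{i\in I}|\varepsilon_i|\sqrt{h_{i,j}}.$$

**Step 2: control of the sparse subvectors.** We show that, for a suitable $c$,

$$\mathbb E\max_j\big(C_*\bar J_j^2-\delta^2t_j\big)_+^q\le Cu^q.\tag{18}$$

For an integer $l\ge0$ set $T=2^lu$ and $\omega=2^{-lq}$. Let

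$$H_i=\max\{h_{i,j}:\ t_j\le T\},\qquad X_i=|\varepsilon_i|\sqrt{H_i/(2T)},$$

with $\max\emptyset=0$. An index $i$ with $a^2H_i\ge2T$ contributes at least $T^q$ to the sum in (5). There are thus at most $a^p\Lambda(u)T^{-q}$ such indices. Take $a=|\varepsilon_1|/z$ and integrate. As the errors are identically distributed,

$$\sum_i\mathbb P[X_i>z]\le\tau_p\Lambda(u)T^{-q}z^{-p}\le\omega z^{-p}.$$

Apply Lemma 6.1 to the $\omega^{-1/p}X_i$ with $\zeta=\omega^{-2}$. On an event $\Omega_l$ of probability at least $1-\omega^2$, for all $k\le n\wedge C_2(1+c\omega^{-1/(p-1)})$,

$$\sum_{3\le i\le k}X_{(i)}\le C\big(\omega^{1/p}k^{1-1/p}+\omega^{1/(3p)}\big)\le C\big(c^{1-1/p}+\omega^{1/(3p)}\big).$$

Choose $c$ and $l_0$ so that the right-hand side is at most $\epsilon=\delta/(4\sqrt{C_*})$ for $l\ge l_0$. Let $\hat l$ be the smallest $l\ge l_0$ such that $\Omega_{l'}$ occurs for all $l'\ge l$. For $l\ge l_0$ we have $\mathbb P[\hat l>l]\le C2^{-2ql}$, whence $\mathbb E[2^{q\hat l}]\le C$.

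Given $j$, take the smallest $l\ge\hat l$ for which $T=2^lu\ge t_j$. Then $T\le2t_j+2^{\hat l}u$. By the definition of $\gamma$, also $k_j\le C_2(1+c\omega^{-1/(p-1)})$. Treating separately the two indices of $I$ with the largest $X_i$, we get

$$\bar J_j\le2\max_i|\varepsilon_i|\sqrt{h_{i,j}}+\epsilon\sqrt{2T}.$$

Consequently

$$C_*\bar J_j^2-\delta^2t_j\le\frac{\delta^2}{2}\max_i\big(16C_*\delta^{-2}\varepsilon_i^2h_{i,j}-t_j\big)+2^{\hat l}u.$$

Finally, (5) with $a=4\sqrt{C_*}|\varepsilon_1|/\delta$ gives

$$\sum_i\mathbb E\max_j\big(16C_*\delta^{-2}\varepsilon_i^2h_{i,j}-t_j\big)_+^q\le C\tau_p\Lambda(u)\le Cu^q.$$

This proves (18).

**Step 3: a lower bound for $\chi_m$.** We show that

$$\mathbb E\big[((1-\delta)D_m-\chi_m)_+^q\big]\le Cu^q.\tag{19}$$

We may assume that $D_m\ge1$. Let $\alpha=\delta/6$ and $B=(\tau_p/\alpha)^{1/(p-2)}$, so that $1\le B^2\le Cu$. We have $\mathbb E[|\varepsilon_1|^\nu\mathbf 1_{|\varepsilon_1|>B}]\le\alpha$ for $\nu=0,1,2$. Hence the variance of $\varepsilon_1$ given $|\varepsilon_1|\le B$ is at least $1-2\alpha$.

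Let $\mathcal F$ be generated by the $\varepsilon_i\mathbf 1_{|\varepsilon_i|>B}$. By Hoeffding's inequality, with probability at least $1-e^{-2\alpha^2D_m}$,

$$\mathbb E[\chi_m\mid\mathcal F]\ge(1-2\alpha)\sum_ih_i(S_m)\mathbf 1_{|\varepsilon_i|\le B}\ge(1-2\alpha)^2D_m.$$

Given $\mathcal F$, the errors are independent and each lies in an interval of length $2B$. Applying (24) conditionally yields

$$\mathbb P\big[\sqrt{\chi_m}<(1-3\alpha)\sqrt{D_m}\big]\le5\exp\big(-\alpha^2D_m/(144B^2)\big).$$

Since $(1-3\alpha)^2\ge1-\delta$, the left-hand side of (19) is at most $D_m^q$ times this probability. It is therefore at most $CB^{2q}\le Cu^q$.

**Step 4: conclusion.** By Corollary 5.1, (18) and (19), there is a variable $R\ge0$, with $\mathbb E[R^q]$ at most a constant times the bracket in (7), such that for all $j$

$$\chi_j-D_j\le\delta^2(D_m+D_j)+R,\qquad\|W_j\varepsilon\|^2\le\delta^2(D_m+D_j)+R,\qquad D_m-\chi_m\le\delta D_m+R.$$

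Expanding the criterion (3) gives

$$d_{\hat m}^2+\theta D_{\hat m}\le d_m^2+\theta D_m+(\chi_{\hat m}-D_{\hat m})+(D_m-\chi_m)+2\langle\varepsilon,\Pi_{\hat m}s-\Pi_ms\rangle.$$

The last term is at most $2\delta(d_m^2+d_{\hat m}^2)+\delta^{-1}\|W_{\hat m}\varepsilon\|^2$. Therefore

$$\big((1\wedge\theta)-3\delta\big)\rho_{\hat m}\le\big((1\vee\theta)+3\delta\big)\rho_m+3R/\delta.$$

On the other hand, $\|s-\tilde s\|^2=d_{\hat m}^2+\chi_{\hat m}\le(1+\delta)\rho_{\hat m}+\delta\rho_m+R$. By (16), $\|s-\tilde s\|^2\le\kappa\rho_m+CR$, and (7) follows. □

### 6.2. Proof of Theorem 3.2

Let $R=\max_{m'}(\sqrt K\|Q_{m,m'}\varepsilon\|^2-P_{m'})_+$ and $f=\tilde s-\Pi_ms$. By (3),

$$\|s-\tilde s\|^2\le d_m^2+2\langle\varepsilon,f\rangle+P_m-P_{\hat m}.$$

Since $f\in S_m+S_{\hat m}$,

$$2\langle\varepsilon,f\rangle\le\frac{\|f\|^2}{\sqrt K}+\sqrt K\big(\|Q_{m,m}\varepsilon\|^2+\|Q_{m,\hat m}\varepsilon\|^2\big)\le\frac{\|f\|^2}{\sqrt K}+P_m+P_{\hat m}+2R.$$

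Also $\|f\|^2\le K^{1/4}\|s-\tilde s\|^2+C(K)d_m^2$. Hence

$$(1-K^{-1/4})\|s-\tilde s\|^2\le C(K)d_m^2+2P_m+2R,$$

and Corollary 5.1 bounds $\mathbb E[R^q]$. □

### 6.3. Proof of Theorem 3.3

Take $K^2=1+\theta$ and $A\ge2K^2/(K-1)$. Then (9) holds by (17). It suffices to bound the last expectation in (10) by $C(1+\Sigma)u^q$. We write $D,w,P,N,\ell,k,Q,J$ for the quantities attached to $m'$.

We first check that

$$k\wedge n\le C_1\ell,\tag{20}$$

where $C_1$ does not depend on $A$. From (8), $L\ge c(p,\tau)\ln(eP/y)$, so that $k\le1+Cy/\ln(eP/y)$.

If $w\le(p/2)\ln P$, then $y\le C\ln P$ and $k$ is bounded. This covers the case $N<n$, in which $P\ge N^{2/p}\ge e^{2w/p}$. Otherwise $N=n$ and $y\le2w$. If $w>n$, then $\ell=n$ and (20) is clear. If $w\le n$, then $y\le2\ell\ln(en/\ell)$ and $P\ge y\vee\ell(n/\ell)^{2/p}$. Thus $\ln(eP/y)\ge c\ln(en/\ell)$, which proves (20).

*Models with $N<n$.* Here $k$ is bounded, so $J^2\le C\max_i\varepsilon_i^2\|Qe_i\|^2$. By (4) and (11),

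$$\mathbb E\big[(C_*J^2-P)_+^q\big]\le CP^{q-p/2}\sum_i\|Qe_i\|^p\le Cu^qD/N\le Cu^qe^{-w}.$$

Together these models contribute at most $C\Sigma u^q$.

*Models with $N=n$.* Here we bound $J^2$ by the sum of the $k\wedge n$ largest $\varepsilon_i^2$. Apply Lemma 6.1 to the $|\varepsilon_i|/(n\tau)^{1/p}$ and use (20). With probability at least $1-1/\zeta$, all these models satisfy

$$J^2\le C_2n^{2/p}\big(\ell^{1-2/p}+\zeta^{2/p}\big).$$

Take $A\ge C_*C_2$ and let $H=(n/u^q)^{2/(p-2q)}$. On the same event, the maximum $G$ of $C_*J^2-P$ over these models is at most $C_*C_2(n\zeta)^{2/p}-H$. Hence $\mathbb P[G>z]\le Cn(z+H)^{-p/2}$ for all $z>0$. Since $q<p/2$, integration gives $\mathbb E[G_+^q]\le CnH^{q-p/2}=Cu^q$. □

### 6.4. Proof of Theorem 5.1

Let $b=t/k$ and $\phi(z)=(-b)\vee(z\wedge b)$. Set

$$\bar Z=\sup_{g}\Big|\sum_i\big(\phi(g(U_i))-\mathbb E[\phi(g(U_i))]\big)\Big|,\qquad\mu=\sup_g\sum_i\mathbb E\big[(|g(U_i)|-b)_+\big].$$

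The summands of $\bar Z$ are bounded by $2b$, and their variances add up to at most $v$. By Theorem 7.2, $\mathbb E[\bar Z]\le8\mathbb E[Z]$.

On $\{Z_k\le t\}$, for each $g$, fewer than $k$ of the $g(U_i)$ exceed $b$. Hence $\sum_i(g(U_i)-b)_+\le t$, and the same holds for $-g$. Since the $g(U_i)$ are centered,

$$|Z-\bar Z|\le t+\mu\quad\text{on }\{Z_k\le t\}.\tag{21}$$

*Proof of (i).* Fix $g$, let $V=\sum_i\min\{(|g(U_i)|-b)_+,t\}$ and $\mu'=\mathbb E[V]$. The variance of $V$ is at most $t\mu'$, and $V\le2t$ with probability at least $1/2$. Chebyshev's inequality gives $\mu'\le2t+\sqrt{2t\mu'}$, so that $\mu'\le6t$. Also $\sum_i\mathbb E[(|g(U_i)|-b-t)_+]\le v/(4t)\le t$. Thus $\mu\le7t$.

By Markov's inequality, $Z\le(1+\eta/2)\mathbb E[Z]$ with probability at least $\eta/3$. By (21), $\bar Z\le(1+\eta/2)\mathbb E[Z]+8t$ with probability at least $\eta/3-\eta/8\ge\eta/5$. Theorem 7.1 bounds the variance of $\bar Z$ by $\bar v=v+32b\mathbb E[Z]$. Another use of Chebyshev's inequality gives

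$$\mathbb E[\bar Z]\le(1+\eta/2)\mathbb E[Z]+8t+\sqrt{5\bar v/\eta}.$$

We have $bx\le t$, $\bar v\le t^2+32t\mathbb E[Z]$ and $\bar vx\le vx+32t\mathbb E[Z]$. By (23), outside an event of probability at most $e^{-x}$,

$$\bar Z\le\mathbb E[\bar Z]+\sqrt{2\bar vx}+6bx\le(1+\eta/2)\mathbb E[Z]+\sqrt{2vx}+C'(\eta)\big(t+\sqrt{t\mathbb E[Z]}\big).$$

We conclude with (21) and the inequality $C'\sqrt{t\mathbb E[Z]}\le\eta\mathbb E[Z]/2+C'^2t/(2\eta)$.

*Proof of (ii).* We may assume that $\lambda>0$. Now $\mu\le v/(4b)\le t/4$ and $\mathbb E[\bar Z]\le8\sqrt\lambda\,t$. Moreover $v+32b\mathbb E[\bar Z]\le257\sqrt\lambda\,bt$. With $M=257\vee4C_0$, inequality (22) gives

$$\mathbb P\big[\bar Z>(8+M)t\big]\le C_0\exp\Big(-\frac{Mk}{2C_0}\ln\frac1{\sqrt\lambda}\Big)\le C_0\lambda^k.$$

By (21) we can take $\bar C=M+10$. □

### 6.5. Proof of Theorem 4.1

All our lower bounds use errors of the form

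$$\varepsilon_i=\xi_i+\sqrt{1-\pi a^2}\,g_i,\qquad a\ge1,\quad0\le\pi\le a^{-p}.$$

Here the $g_i$ are standard Gaussian, $\xi_i$ takes the values $a,-a,0$ with probabilities $\pi/2,\pi/2,1-\pi$, and all these variables are independent. This distribution belongs to $\mathcal P$ by Minkowski's inequality.

We first prove that $1+\Delta_n\ge cu_n^q$. Let $\Lambda_0(u)$ be the quantity in (5) with $S_m=\{0\}$. If the collection is stable under sums, then $\Lambda\le\Lambda_0$. If the projectors commute, then $h_i(S_m+S_{m'})\le h_i(S_m)+h_i(S_{m'})$, and so

$$a^2h_i(S_m+S_{m'})-D_m-D_{m'}-u\le\max_j\big(2a^2h_i(S_j)-D_j-u\big).$$

In both cases $\Lambda\le2^{p/2}\Lambda_0$.

We may assume that $u_n>1$. Let $1\le u<u_n$. There is $a_0>1$ such that the numbers $G_i=\max_j(a_0^2h_i(S_j)-D_j-u)_+$ satisfy $a_0^{-p}\sum_iG_i^q>2^{-p/2}u^q$. Take $s=0$, $a^2=(1+\theta)a_0^2$ and $\pi=a^{-p}$. By (3),

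$$\|\tilde s\|^2\ge\max_j\big(\chi_j-(1+\theta)D_j\big).$$

Let $I=\{i:G_i>0\}$, let $i\in I$, and let $j$ attain the maximum in $G_i$. For every vector $z$, one of the two numbers $\|\Pi_j(z\pm ae_i)\|^2$ is at least $a^2h_i(S_j)$. Hence, given the absolute values of all the coordinates of $\xi$, if $\xi_i\ne0$ then $\|\tilde s\|^2\ge G_i+u$ with probability at least $1/2$.

If $\pi|I|\ge1/2$, this gives $\mathbb E[\|\tilde s\|^{2q}]\ge(1-e^{-1/2})u^q/2$. Otherwise, each $i\in I$ is the only index of $I$ with $\xi_i\neq0$ with probability at least $\pi/2$. Then $\mathbb E[\|\tilde s\|^{2q}]\ge(\pi/4)\sum_iG_i^q\ge cu^q$. Since $M_n^*=0$, the lower bound follows by letting $u$ tend to $u_n$.

For the upper bound, use Theorem 3.1 with $u=2u_n\tau^{r\vee(1/q)}$. Under the assumption of (ii), the series in (7) is bounded for $A$ large enough. Under that of (i), it is bounded when $u_n$ is.

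It remains to see that $u_n$ is bounded if and only if $\Lambda(1)$ is. Monotonicity gives $u_n^q\le1\vee\Lambda(1)$. Conversely, the inequality $u(z-d-1)\le uz-d-u$, valid for $d\ge0$ and $u\ge1$, gives $\Lambda(1)\le u^{p/2-q}\Lambda(u)$. Hence $\Lambda(1)\le(2u_n)^{p/2}$. □

### 6.6. Proof of Proposition 4.1

Let $k=\lceil64(2+\theta)D^\gamma\rceil$ and $M=\lceil(Dk)^{p/2}D^{-q}\rceil$. Note that $M\ge k^{p/2}$. Take a maximal family $\mathcal I$ of $k$-subsets of $\{1,\dots,M\}$ whose pairwise intersections have at most $k/2$ elements. Then $|\mathcal I|\le M^k\le\exp(CD^\gamma\ln D)$.

Append $D-1$ blocks of $b$ coordinates, so that $n=M+(D-1)b$. For $I\in\mathcal I$, let $S_I$ be spanned by $\mathbf 1_I$ and the indicators of these blocks. For $I\ne I'$, the eigenvalues of the Gram matrix of $\mathbf 1_I$ and $\mathbf 1_{I'}$ are at least $k/2$. The leverages of a sum of two models are thus at most $4/k$ for $i\le M$, and at most $1/b$ for $i>M$. By (4),

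$$\Lambda(1)\le D^{q-p/2}\big(M(4/k)^{p/2}+Db^{1-p/2}\big)\le2^{p+1}+1$$

if $b$ is large enough.

Take $s=0$, $\pi=4k/M$ and $a=\pi^{-1/p}$. As $D\to\infty$, we have $k\to\infty$ and $\pi\to0$. The set $F=\{i\le M:\xi_i=a\}$ has mean cardinality $2k$, so $|F|\ge k$ with probability tending to $1$. By maximality, there is then a set $I\in\mathcal I$, depending only on $F$, with $|I\cap F|>k/2$.

Given $F$, the number of $i\in I$ with $\xi_i=-a$ has mean at most $k\pi$, and $\sum_{i\in I}g_i$ has variance $k$. Hence $\sum_{i\in I}\varepsilon_i\ge ka/4$ with probability tending to $1$. On this event,

$$\chi_I\ge\frac{ka^2}{16}\ge\frac D{64}\Big(\frac{k^{p-1}}{D^q}\Big)^{2/p}\ge(2+\theta)D,$$

and therefore $\|\tilde s\|^2\ge\chi_I-(1+\theta)D\ge D$. □

### 6.7. Proof of Theorem 4.2

We hide the signal among the large errors, as Comminges et al. (2021) do. The argument for (14) is in the spirit of the constrained risk inequality of Brown and Low (1996).

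Let $N'=n\wedge(D\lfloor e^w\rfloor)$, so that $N/2\le N'\le N$. Split $\{1,\dots,N'\}$ into at most $e^w$ sets of size at most $D$, the first of which has size $D$. Put the corresponding coordinate subspaces in the collection.

If $\ell\ge2$, then $N=n$. In this case let $j=\lfloor\ell/2\rfloor$ and choose $j$ disjoint blocks of $b=\lfloor n/j\rfloor\ge2$ coordinates. Add to the collection all the lines spanned by vectors $e_{i_1}+\dots+e_{i_j}$ with one index in each block. By the definition of $\ell$, their number is $b^j\le e^w$.

Write $\mathcal R^*=\sup_{s\in\mathbb S}\mathcal R(s,\hat s)$. We shall use the fact that if $0\le H\le d$ and $\mathbb E[H]\ge cd$, then $\mathbb E[H^q]\ge c^{q\vee1}d^q$.

*The dimension.* Take Gaussian errors, and draw $s$ uniformly from $\{0,1\}^D$ in the first subspace. Round these $D$ coordinates of $\hat s$ to $\{0,1\}$, and let $H$ be the number of mistakes. Then $\mathbb E[H]\ge D\,\mathbb P[g>1/2]$ and $\|s-\hat s\|^2\ge H/4$. Hence $\mathcal R^*\ge cD$.

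*One large error.* Let $a^p\ge2N$ and $\pi=a^{-p}$. For $i\le N'$, let $\mathbb Q_i$ be the law of $ae_i+\varepsilon$ given $\xi_1=\dots=\xi_{N'}=0$. The laws $\mathbb P_s$ of $Y$ satisfy

$$\mathbb P_{ae_i}\ge\tfrac12\mathbb Q_i,\qquad\mathbb P_0\ge\tfrac\pi4\sum_{i\le N'}\mathbb Q_i.$$

Either $\mathbb Q_i[\|\hat s\|<a/2]\ge1/2$ for some $i$, or $\mathbb Q_i[\|\hat s\|\ge a/2]\ge1/2$ for all $i$. With $c_1=4^{-q}/16$, we deduce that

$$\text{either}\quad(\mathcal R^*)^q\ge c_1a^{2q}\qquad\text{or}\qquad\mathcal R(0,\hat s)^q\ge c_1Na^{2q-p}.$$

For $a^p=2N$, each alternative gives $\mathcal R^*\ge cN^{2/p}$.

Suppose now that $\mathcal R(0,\hat s)\le u$, and define $a$ by $c_1Na^{2q-p}=2u^q$. If $a^p\ge2N$, the first alternative must hold. If not, then $a^2\le(2N)^{2/p}$. In both cases $\mathcal R^*\ge ca^2\ge c(N/u^q)^{2/(p-2q)}$.

*Several large errors.* Assume that $\ell\ge2$. Take $\pi=1/(2b)$, $a=\pi^{-1/p}$ and $s=a(e_{i_1}+\dots+e_{i_j})$, where the indices are independent and uniform on their blocks.

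Consider the event that the restriction of $\xi$ to block $l$ equals $ae_{i'}$ for some $i'\ne i_l$. Its probability is $(b-1)(\pi/2)(1-\pi)^{b-1}\ge1/16$. On this event, exchanging $i_l$ and $i'$ preserves both the probability and the value of $Y$. Every estimator of $i_l$ is therefore wrong with probability at least $1/32$.

Estimate $i_l$ by the position of the largest coordinate of $\hat s$ in block $l$, and let $H$ be the number of mistakes. Then $\mathbb E[H]\ge j/32$ and $\|s-\hat s\|^2\ge a^2H/2$. Hence $\mathcal R^*\ge cja^2\ge cn^{2/p}\ell^{1-2/p}$.

Finally, $w\le C(p)N^{2/p}\ell^{1-2/p}$. Indeed $w\le\ln N$ if $N<n$, and $w\le\ell\ln(en/\ell)$ if $N=n$. Collecting these bounds gives (13) and (14). □

## 7. Appendix

We recall three classical results. The first two use the notation of Section 5. The functions may depend on $i$, as one sees by replacing $U_i$ with $(i,U_i)$.

**Theorem 7.1.** *Assume that $|g|\le b$ for all $g\in\mathcal G$. There is a universal constant $C_0$ such that, for $z>0$,*

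$$\mathbb P\big[Z>\mathbb E[Z]+z\big]\le C_0\exp\Big(-\frac z{C_0b}\ln\Big(1+\frac{zb}{v+16b\mathbb E[Z]}\Big)\Big).\tag{22}$$

*If $\bar v\ge v+2b\mathbb E[Z]$, then $\operatorname{Var}(Z)\le\bar v$ and, for $x>0$,*

$$\mathbb P\big[Z>\mathbb E[Z]+\sqrt{2\bar vx}+3bx\big]\le e^{-x}.\tag{23}$$

Inequality (22) is Theorem 1.4 of Talagrand (1996), combined with the bound on its variance factor given in Massart (2000). The other assertions follow from Theorem 1.1(c) and Corollary 1.1 of Klein and Rio (2005).

**Theorem 7.2.** *If $\phi$ is 1-Lipschitz and $\phi(0)=0$, then*

$$\mathbb E\sup_g\Big|\sum_i\big(\phi(g(U_i))-\mathbb E[\phi(g(U_i))]\big)\Big|\le8\,\mathbb E[Z].$$

This combines symmetrization with the contraction principle; see Lemma 6.3 and Theorem 4.12 of Ledoux and Talagrand (1991).

**Theorem 7.3** (Talagrand, 1995)**.** *Let $F$ be a convex 1-Lipschitz function of independent real random variables, each lying in an interval of length $2B$. If $M$ is a median of $F$, then $\mathbb P[|F-M|\ge z]\le4\exp(-z^2/(16B^2))$ for all $z>0$.*

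When $F\ge0$, integration gives $|(\mathbb E[F^2])^{1/2}-M|\le8B$. Hence, for $x>0$,

$$\mathbb P\Big[\big|F-(\mathbb E[F^2])^{1/2}\big|>12B\sqrt x\Big]\le4e^{-x},\tag{24}$$

the case $x\le1$ being trivial.
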